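# Accuracy of Boltzmann Machine Learning Based on Spatial Monte Carlo Integration: An Optimal Variance Bound and a Sharp Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The first-order spatial Monte Carlo integration (1-SMCI) method trains a Boltzmann machine at the same order of cost as maximum pseudo-likelihood estimation (MPLE). Yasuda proved that its approximation of each correlation has no larger variance than that of the MPLE, and left open whether the learned couplings are more accurate. For binary variables, we first sharpen that inequality by the best possible factor. We then prove that the excess mean squared error of the learned couplings over maximum likelihood is at most $C\kappa^2(1-\lambda)^{-8}$ times that of the MPLE, ratio matching, or minimum probability flow, whenever this factor is at most one. Here, $\lambda<1$ is the spectral norm of the coupling matrix, $\kappa$ is the largest Euclidean norm of its rows, and $C$ does not depend on the graph. Finally, we show that the threshold $\lambda=1$ is sharp. Above it, 1-SMCI learning can converge to wrong couplings even with unlimited data.

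**Keywords:** Boltzmann machine; spatial Monte Carlo integration; pseudo-likelihood; asymptotic efficiency

## 1. Introduction

The Boltzmann machine [1] is a basic Markov random field in statistical machine learning. Its likelihood contains a sum over exponentially many configurations, so the maximum likelihood estimation (MLE) is usually replaced by a tractable method. Examples are maximum pseudo-likelihood estimation (MPLE) [2], ratio matching (RM) [3], minimum probability flow (MPF) [4], and learning based on first-order spatial Monte Carlo integration (1-SMCI) [5].

Yasuda [6] observed numerically that the 1-SMCI solution is closer to the MLE than the other three solutions. The main theorem of that paper states that, at the true couplings, the 1-SMCI approximation of each correlation has no larger variance than the MPLE approximation. Three issues were listed there as unresolved: possible spurious solutions, the joint analysis of all links, and the behavior around the solution. Later studies proved that the variance decreases when the summed region is enlarged [7] or several regions are combined [8]. These theorems also concern expectations at fixed couplings.

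The errors of learned parameters have been studied for composite likelihoods [9], RM [10], pseudo-likelihoods with random masks [11], and proper scoring rules [12]. Those results treat maximizers of an objective function. They do not cover the 1-SMCI method, which keeps only one component of the conditional score of each pair of variables.

This paper makes three contributions, all for variables in $\{-1,+1\}$. The first is the optimal form of the inequality of [6], valid for all couplings (Theorem 1). The second and main contribution is a comparison of the learned couplings with those of the MPLE, RM, and MPF, which holds model by model on every graph (Theorem 2). The third is a proof that the spectral threshold in this comparison is sharp and that spurious solutions occur (Theorem 3).

Sections 2 and 3 describe the learning methods. Section 4 compares them, Section 5 treats the failure above the threshold, and Section 6 concludes. The proofs are in the appendices.

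## 2. Boltzmann Machine Learning

Let $G=(V,E)$ be an undirected graph with $n$ nodes, and let $\partial(i)$ be the set of neighbors of $i$. As in [6], we consider the model without biases,

$$P(x\mid w)\propto\exp\Big(\sum_{(i,j)\in E}w_{ij}x_ix_j\Big),\qquad x\in\{-1,+1\}^V. \tag{1}$$

A link may have zero coupling. Let $W$ be the symmetric matrix of couplings, with zeros on the diagonal and outside $E$, and define

$$L_i:=\sum_j|w_{ij}|,\qquad \kappa:=\max_i\Big(\sum_jw_{ij}^2\Big)^{1/2},\qquad\lambda:=\|W\|_{\rm op}. \tag{2}$$

Then $|w_{ij}|\le\kappa\le\lambda\le\max_iL_i$. We write $\langle\cdot\rangle$ for the expectation under Equation (1), $\|\cdot\|$ for the corresponding $L^2$ norm, and $|\cdot|$ for the Euclidean norm. We also set

$$U_i:=\sum_jw_{ij}x_j,\qquad\epsilon_i:=x_i-\tanh U_i,\qquad s_i:=\operatorname{sech}^2U_i,\qquad T_{ij}:=x_ix_j.$$

The data $\mathcal D=\{x^{(1)},\dots,x^{(N)}\}$ are drawn independently from Equation (1). Each learning method solves an equation

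$$\Delta(w';\mathcal D):=\frac1N\sum_{\mu=1}^N\psi(x^{(\mu)},w')=0 \tag{3}$$

for $w'\in\mathbb R^E$, where $\langle\psi(x,w)\rangle=0$. The algorithm used in [6] is

$$w'\leftarrow w'+\eta\,\Delta(w';\mathcal D). \tag{4}$$

For the MLE, $\psi=T-\langle T\rangle$. The MPLE, RM, and MPF (with all single-variable flips retained) minimize the data averages of $\sum_i\ln(1+e^{-2x_iU_i})$, $\sum_i\epsilon_i^2$, and $\sum_ie^{-x_iU_i}$, respectively. Up to constant factors, they correspond to

$$\psi^{\rm M}_{ij}=\tfrac12\{\omega(U_i)\epsilon_ix_j+\omega(U_j)\epsilon_jx_i\}, \tag{5}$$

with $\omega=1$, $\operatorname{sech}^2$, and $\cosh$ for M = MPLE, RM, and MPF.

We recall the standard asymptotic theory of Equation (3) [13]. Let $H:=-\langle\partial\psi/\partial w\rangle$. Differentiating $\langle\psi\rangle=0$ gives $H=\langle\psi T^{\top}\rangle$. The function $\Delta$ is smooth in $w'$ and linear in the empirical distribution. If $H$ is nonsingular, the implicit function theorem therefore gives, with probability tending to one, a unique solution $\hat w$ near $w$, and

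$$\hat w-w=H^{-1}\Delta(w;\mathcal D)+o_P(N^{-1/2}).$$

Let $F$ be the covariance matrix of $T$, and let $\mathcal L$ be the span of the constants and the $T_e$, $e\in E$. The part of $\psi$ orthogonal to $\mathcal L$ is

$$r:=\psi-HF^{-1}(T-\langle T\rangle),\qquad\|r_e\|=\operatorname{dist}(\psi_e,\mathcal L). \tag{6}$$

This is a classical decomposition; see [12] for a related one. With $\Gamma:=H^{-1}\langle rr^\top\rangle H^{-\top}$, it yields

$$\sqrt N(\hat w-w)\to\mathcal N(0,F^{-1}+\Gamma),\qquad\sqrt N(\hat w-\hat w^{\rm MLE})\to\mathcal N(0,\Gamma) \tag{7}$$

in distribution. We measure a method by its *excess error*

$$\mathcal R:=\operatorname{tr}\Gamma=\langle|H^{-1}r|^2\rangle. \tag{8}$$

It is both the asymptotic mean squared error in excess of the MLE and the asymptotic mean squared distance from the MLE.

We also use an elementary fact about Equation (4). Call a zero $w^\circ$ of $w'\mapsto\langle\psi(x,w')\rangle$ *attracting* if the derivative of $w'\mapsto w'+\eta\langle\psi(x,w')\rangle$ at $w^\circ$ has operator norm less than one. As $N\to\infty$, $\Delta$ and its derivatives converge uniformly on compact sets. Hence, with probability tending to one, Equation (4) is a contraction of a fixed ball around an attracting zero into itself, and its fixed point tends to that zero.

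## 3. Learning Based on the First-Order SMCI Method

For a pair $i\ne j$, put

$$a:=U_i-w_{ij}x_j,\quad b:=U_j-w_{ij}x_i,\quad t:=\tanh w_{ij},\quad t_a:=\tanh a,\quad t_b:=\tanh b.$$

These quantities do not depend on $x_i$ or $x_j$. Given the other variables, the pair has the distribution

$$\frac{(1+t_ax_i)(1+t_bx_j)(1+tx_ix_j)}{4(1+tt_at_b)}, \tag{9}$$

whose expectation we denote by $\langle\cdot\rangle_{ij}$. The 1-SMCI learning method, indicated by the superscript S, uses $\psi^{\rm S}_{ij}=T_{ij}-\rho^{\rm S}_{ij}$, where

$$\rho^{\rm S}_{ij}:=\langle x_ix_j\rangle_{ij}=\frac{t+t_at_b}{1+tt_at_b}. \tag{10}$$

In the same notation, $\psi_{ij}^{\rm MPLE}=T_{ij}-\rho_{ij}^{\rm MPLE}$, where

$$\rho^{\rm MPLE}_{ij}=\frac12\Big(\frac{t+t_ax_j}{1+tt_ax_j}+\frac{t+t_bx_i}{1+tt_bx_i}\Big). \tag{11}$$

The data averages of Equations (10) and (11) are unbiased approximations of $\langle x_ix_j\rangle$. Their variances are $v^{\rm S}_{ij}:=\operatorname{Var}(\rho^{\rm S}_{ij})/N$ and $v^{\rm MPLE}_{ij}:=\operatorname{Var}(\rho^{\rm MPLE}_{ij})/N$. Theorem 1 of [6], which allows general sample spaces, states that $v^{\rm MPLE}_{ij}\ge v^{\rm S}_{ij}$.

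## 4. Comparison of the 1-SMCI Learning Method with Other Methods

### 4.1. Comparison of Approximate Correlations

**Theorem 1.** *For every graph, every $w$, every $N$, and every link $(i,j)$ with $L_i,L_j>0$,*

$$v^{\rm MPLE}_{ij}\ge\Big(1+\frac1{4\sinh^2L_i}+\frac1{4\sinh^2L_j}\Big)v^{\rm S}_{ij}. \tag{12}$$

*For each pair of positive values of $L_i$ and $L_j$, some Boltzmann machine attains equality.*

Appendix A contains the proof. If $L_iL_j=0$, then $v_{ij}^{\rm S}=0$. Theorem 1 means that the MPLE approximation needs more data, by at least the displayed factor, to match the variance of the 1-SMCI approximation. The factor exceeds $1.2$ on every link in the experiments of [6] without model error, and it exceeds $2.2$ when $L_i,L_j\le0.6$.

### 4.2. Comparison of Learned Couplings

Theorem 1 does not order the excess errors, because Equation (8) depends on $H^{-1}$ and only on the part of $\psi$ outside $\mathcal L$. Our main theorem controls both.

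**Theorem 2.** *There are absolute constants $c_0,c_1,C_0>0$ such that the following statements hold for every graph and every $w$ satisfying*

$$\lambda<1,\qquad\kappa^2\le c_0(1-\lambda)^5. \tag{13}$$

*(a) $u^\top H^{\rm S}u\ge\frac14(1-\lambda)|u|^2$ for all $u\in\mathbb R^E$. For sufficiently small $\eta$, the 1-SMCI iteration started at $\hat w^{\rm MPLE}$ converges to $\hat w^{\rm S}$ with probability tending to one.*

*(b) For each ${\rm M}\in\{{\rm MPLE},{\rm RM},{\rm MPF}\}$,*

$$\mathcal R^{\rm S}\le\frac{C_0\kappa^2}{(1-\lambda)^8}\,\mathcal R^{\rm M}. \tag{14}$$

*(c) If $\lambda<c_1$, then, with probability tending to one, $\hat w^{\rm S}$ is the only solution of the 1-SMCI equation in $\{w':\|W'\|_{\rm op}\le c_1\}$.*

Appendix B contains the proof. Both sides of Equation (14) refer to the same model, so the bound applies even when the competing method is nearly efficient.

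Since $\kappa\le\lambda$, the 1-SMCI method has at most half the excess error of each competitor whenever $\lambda$ is below an absolute constant. No bound on the size, the degrees, or $L_i$ is needed. As another example, suppose that the degrees are at most $d$ and $|w_{ij}|\le\beta/d$ for a fixed $\beta<1$. Then the factor in Equation (14) is $O(1/d)$ as $d\to\infty$.

The next proposition shows that the order $\kappa^2$ is optimal and that the comparison of traces cannot be replaced by a comparison of matrices.

**Proposition 1.** *Let $G$ be the path with four nodes.*

*(a) For the couplings $(\kappa,0,\kappa)$ with $\kappa>0$, $\mathcal R^{\rm S}/\mathcal R^{\rm MPLE}=1-\operatorname{sech}2\kappa=2\kappa^2+O(\kappa^4)$.*

*(b) If the three couplings are equal and nonzero, $\Gamma^{\rm MPLE}-\Gamma^{\rm S}$ is not positive semidefinite.*

Appendix C contains the proof.

## 5. Failure above the Spectral Threshold

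Consider the complete graph with $w_{ij}=-\beta/n$ for all links, where $\beta>0$. Here $\lambda=\beta(1-1/n)$ and $\kappa\le\beta/\sqrt n$.

**Theorem 3.** *(a) Fix $\beta>1$. There are numbers $z_n\to1$ with the following property for all sufficiently large $n$ and every $\eta\in(0,1/2]$. With probability tending to one as $N\to\infty$, the 1-SMCI iteration started at zero converges. Every coordinate of its limit tends in probability to $-z_n/n$, rather than to the true value $-\beta/n$.*

*(b) For every $\varepsilon\in(0,1)$ and $B>0$, some model in this family has $\lambda<1+\varepsilon$, $\kappa<\varepsilon$, a nonsingular $H^{\rm S}$, and $\mathcal R^{\rm S}>B(1+\mathcal R^{\rm M})$ for all three methods ${\rm M}$.*

Appendix D contains the proof. Part (a) includes the initialization and the learning rate $\eta=0.2$ used in [6]. The algorithm is therefore inconsistent on these models, although there is no model error.

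Theorems 2 and 3 together locate the threshold. Among all models with $\lambda\le\lambda_0$, the worst ratio of $\mathcal R^{\rm S}$ to $\mathcal R^{\rm M}$ tends to zero with $\kappa$ if $\lambda_0<1$. If $\lambda_0>1$, it is infinite under every positive bound on $\kappa$.

## 6. Conclusions

We obtained the optimal form of the variance inequality of [6] and extended the comparison to the learned couplings. For small $\kappa$, the 1-SMCI method improves on the MPLE, RM, and MPF on every graph up to the sharp threshold $\lambda=1$.

The results assume binary variables, no biases, and no model error. The constants in Theorem 2 have not been optimized, and we do not claim that this theorem covers the coupling strengths in the experiments of [6]. Good numerical constants and the corresponding threshold for higher-order SMCI remain open.

## Appendix A. Proof of Theorem 1

The function $\rho^{\rm MPLE}_{ij}$ is the mean of the conditional expectations of $x_ix_j$ over $x_i$ and over $x_j$. Thus $\langle\rho^{\rm MPLE}_{ij}\rangle_{ij}=\rho^{\rm S}_{ij}$, as observed in [6], and

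$$N(v^{\rm MPLE}_{ij}-v_{ij}^{\rm S})=\langle\operatorname{Var}_{ij}(\rho_{ij}^{\rm MPLE})\rangle, \tag{A1}$$

where $\operatorname{Var}_{ij}$ is the variance under Equation (9). With $D:=1+tt_at_b$, that equation gives

$$\operatorname{Var}_{ij}(x_j)=\frac{(1-t_b^2)(1-t^2t_a^2)}{D^2},\qquad\operatorname{Cov}_{ij}(x_i,x_j)=\frac{t(1-t_a^2)(1-t_b^2)}{D^2},$$

and the symmetric formula for $x_i$. The conditional correlation coefficient therefore has absolute value at most $|t|$.

Equation (11) is affine in $(x_i,x_j)$, and the coefficient of $x_j$ is $t_a(1-t^2)/\{2(1-t^2t_a^2)\}$. Hence

$$\operatorname{Var}_{ij}(\rho^{\rm MPLE}_{ij})\ge(1-|t|)\frac{(1-t^2)^2}{4D^2}\{t_a^2(1-t_b^2)+t_b^2(1-t_a^2)\}. \tag{A2}$$

Since $|a|\le L_i-|w_{ij}|$,

$$\frac{t_a^2}{1-t_a^2}=\sinh^2a\le e^{-2|w_{ij}|}\sinh^2L_i\le(1-|t|)\sinh^2L_i,$$

and similarly for $b$. Moreover, $\rho_{ij}^{\rm S}-t=(1-t^2)t_at_b/D$. Substitution in Equation (A2) yields

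$$\operatorname{Var}_{ij}(\rho^{\rm MPLE}_{ij})\ge\Big(\frac1{4\sinh^2L_i}+\frac1{4\sinh^2L_j}\Big)(\rho^{\rm S}_{ij}-t)^2.$$

Equation (12) follows from Equation (A1) and $\langle(\rho_{ij}^{\rm S}-t)^2\rangle\ge Nv_{ij}^{\rm S}$.

On the middle link of a four-node path with couplings $(L_i,0,L_j)$, we have $t=0$, $|a|=L_i$, $|b|=L_j$, and $\langle\rho^{\rm S}_{ij}\rangle=0$. Every step is then an equality. ∎

## Appendix B. Proof of Theorem 2

Set $K:=2/(1-\lambda)$. The letters $c,C$ and the constants in $O(\cdot)$ are absolute, and $c_0$ is chosen sufficiently small in terms of them. Equation (13) gives $K\kappa^2\le2c_0$ and $\kappa K^{3/2}\le\sqrt{8c_0}\,(1-\lambda)$.

Write $w_{i,S}:=\prod_{k\in S}w_{ik}$. For $j\in\partial(i)$, define

$$p_{ij}:=\sum_{\substack{k\in\partial(i)\setminus\{j\}\\(j,k)\notin E}}w_{ik}^2,\qquad q_{ij}:=\sum_{\substack{S\subseteq\partial(i)\setminus\{j\}\\|S|=3}}w_{i,S}^2,\qquad\Lambda:=\sum_i\sum_{j\in\partial(i)}(p_{ij}+q_{ij}).$$

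We will show that $\sum_e\|r_e\|^2$ is at least $c\Lambda$ for the three competitors and at most $CK^4\kappa^2\Lambda$ for the 1-SMCI method.

Let $\nabla_kf$ and $\operatorname{Av}_kf$ be half the difference and half the sum of the values of $f$ at $x_k=+1$ and $x_k=-1$. Their products over $k\in S$ are denoted by $\nabla_S$ and $\operatorname{Av}_S$. For a smooth function $f$ on $\mathbb R^V$, the fundamental theorem of calculus gives

$$\nabla_Sf=2^{-|S|}\int_{[-1,1]^S}\Big(\prod_{k\in S}\frac{\partial}{\partial x_k}\Big)f\;dx_S. \tag{A3}$$

Conditioning on all variables except $x_k$, and Taylor's theorem, respectively give

$$\langle\epsilon_kf\rangle=\langle s_k\nabla_kf\rangle,\qquad\nabla_k\tanh U_j=w_{jk}s_j+O(w_{jk}^2). \tag{A4}$$

The matrix $(w_{jk}^2)$ is symmetric with row sums at most $\kappa^2$, so its operator norm is at most $\kappa^2$.

### B.1. Auxiliary Inequalities

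The first lemma is a weak form of a theorem of Wang [14]. For completeness, we include a short version of the two-spin argument of that paper.

**Lemma 1.** *For every $f$, $\operatorname{Var}(f)\le K\sum_k\|\nabla_kf\|^2$.*

*Proof.* The map $f\mapsto\epsilon_i\nabla_if$ subtracts from $f$ its conditional expectation over $x_i$, so it is an orthogonal projection. The sum $\mathcal G$ of these projections is positive semidefinite, and its kernel consists of the constants. With $\mathcal E:=\langle f\mathcal Gf\rangle=\sum_i\langle s_i(\nabla_if)^2\rangle$,

$$\|\mathcal Gf\|^2=\mathcal E+\sum_{i\ne j}\langle\epsilon_i\epsilon_j\nabla_if\nabla_jf\rangle.$$

Fix all variables except $x_i,x_j$, and write $\nabla_if=f_1+f_3x_j$ and $\nabla_jf=f_2+f_3x_i$. Equation (9) and the identity $\epsilon_i=(x_i-t_a)(1-tx_ix_j)/(1+tt_ax_j)$ give

$$\langle\epsilon_i\epsilon_j\nabla_if\nabla_jf\rangle_{ij}=\gamma\{(f_3-tt_af_1)(f_3-tt_bf_2)-t(f_1-tt_af_3)(f_2-tt_bf_3)\},$$

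where

$$\gamma=\frac{\gamma_0(1-t^2)}{(1+tt_at_b)(1-t^2t_a^2)(1-t^2t_b^2)},\qquad\gamma_0=(1-t_a^2)(1-t_b^2).$$

Both $\gamma$ and $s_is_j$ equal $\gamma_0(1+O(|w_{ij}|))$. Consequently,

$$\begin{aligned}\langle(\epsilon_i\epsilon_j+w_{ij}s_is_j)\nabla_if\nabla_jf\rangle_{ij}&=\gamma_0\big\{f_3^2+O\big(|w_{ij}f_3|(|f_1|+|f_2|+|f_3|)+w_{ij}^2|f_1f_2|\big)\big\}\\&\ge\gamma_0\{f_3^2/2-Cw_{ij}^2(f_1^2+f_2^2)\}\\&\ge-Cw_{ij}^2\langle s_i(\nabla_if)^2+s_j(\nabla_jf)^2\rangle_{ij}.\end{aligned}$$

The last step uses $f_1^2\le2(\nabla_if)^2+2f_3^2$, its analogue for $f_2$, and $\gamma_0\le C\min(s_i,s_j)$. Summing over pairs and using $s_i^2\le s_i$, we obtain $\|\mathcal Gf\|^2\ge(1-\lambda-C\kappa^2)\mathcal E\ge\mathcal E/K$. Every nonzero eigenvalue of $\mathcal G$ is thus at least $1/K$, and $\operatorname{Var}(f)\le K\mathcal E$. ∎

Odd functions of $x$ have mean zero. For $\ell=\sum_kv_kx_k$, applying Lemma 1 to $\ell$ and $\ell^2$ gives

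$$\langle\ell^2\rangle\le K|v|^2,\qquad\langle\ell^4\rangle\le5K^2|v|^4. \tag{A5}$$

Exponential moments follow by a standard iteration [15]. If $K|v|^2\le1/2$, then $|\nabla_ke^{\ell/2}|\le|v_k|e^{\ell/2}$, so $\langle e^\ell\rangle\le(1-K|v|^2)^{-1}\langle e^{\ell/2}\rangle^2$. Since $\langle e^{\ell/2^m}\rangle^{2^m}\to1$, repetition gives $\langle e^\ell\rangle\le e^{4K|v|^2}$. In particular,

$$\langle e^{8|U_i|}\rangle\le C. \tag{A6}$$

The next lemma uses the Hubbard–Stratonovich decomposition into product distributions [16]. It was used in [17] to bound quadratic polynomials from below.

**Lemma 2.** *For every $f$, $\sum_{|S|\le4}\langle\nabla_Sf\rangle^2\le C\|f\|^2$.*

*Proof.* The matrix $I+W$ is positive definite. Given $x$, let $y$ be Gaussian with mean $(I+W)x$ and covariance $I+W$. The quadratic terms in $x$ cancel in the joint density. Given $y$, the $x_k$ are therefore independent with means $\tanh y_k$. Expansion in the orthogonal products $\prod_{k\in S}(x_k-\tanh y_k)$ gives

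$$\|f\|^2=\sum_S\mathbb E\big[\pi_S\,\mathbb E[\nabla_Sf\mid y]^2\big],\qquad\pi_S:=\prod_{k\in S}\operatorname{sech}^2y_k.$$

By the Cauchy–Schwarz inequality, the term for $S$ is at least $\langle\nabla_Sf\rangle^2/\mathbb E[\pi_S^{-1}]$. Each $y_k$ is the sum of $x_k+U_k$ and a standard Gaussian independent of $x$. Hölder's inequality and Equation (A6) thus give $\mathbb E[\pi_S^{-1}]\le C$ for $|S|\le4$. ∎

For a bound in the opposite direction, we iterate Lemma 1, as is done in the study of higher-order concentration [18].

**Lemma 3.** *If $f(-x)=f(x)$, then*

$$\operatorname{dist}(f,\mathcal L)^2\le2K^2\sum_{|S|=2,\ S\notin E}\|\nabla_Sf\|^2+24K^4\sum_{|S|=4}\|\nabla_Sf\|^2.$$

*Proof.* If $g$ is even, each $\nabla_kg$ is odd and has mean zero. Two applications of Lemma 1 then give $\operatorname{Var}(g)\le2K^2\sum_{|S|=2}\|\nabla_Sg\|^2$.

Apply this to $g=f-\sum_{e\in E}\langle\nabla_ef\rangle T_e$. For a pair $S\notin E$, we have $\nabla_Sg=\nabla_Sf$. For $S\in E$, the function $\nabla_Sg$ is even and has mean zero, so we apply the same bound to it. Each four-element set arises at most six times. ∎

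### B.2. Proof of Parts (a) and (c)

Let $w'$ be any coupling vector with $\lambda'\le1$. Primes denote quantities computed from $w'$, while expectations remain under $w$. Put $J(w'):=\langle\partial\rho^{\rm S}(x,w')/\partial w'\rangle$, so that $J(w)=H^{\rm S}$. For $u\in\mathbb R^E$, let

$$u_i:=(u_{ij})_{j\in\partial(i)},\qquad\ell_i:=\sum_ju_{ij}x_j,\qquad h_i:=\sum_ju_{ij}\tanh U'_j.$$

Note that $\sum_i|u_i|^2=2|u|^2$. By Equation (A4), the vector $(\nabla_kh_i)_k$ has length at most $(\lambda'+C\kappa'^2)|u_i|$. Since $h_i$ is odd, Lemma 1 gives

$$\|h_i\|\le C\sqrt K\lambda'|u_i|. \tag{A7}$$

The derivative of Equation (10) with respect to $w_{ij}$ is $1-(\rho_{ij}^{\rm S})^2$. Its derivative with respect to $a$ is

$$\phi_{ij}:=\frac{(1-t^2)(1-t_a^2)t_b}{(1+tt_at_b)^2}=s_i\tanh U_j+O(|w_{ij}|).$$

By the chain rule,

$$u^\top J(w')u=\sum_eu_e^2\langle1-\rho_e^{\rm S}(x,w')^2\rangle+\sum_i\sum_{j\in\partial(i)}u_{ij}\langle\phi'_{ij}(\ell_i-u_{ij}x_j)\rangle.$$

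The first sum is $(1+O(K\kappa'^2))|u|^2$, because $|\rho_{ij}^{\rm S}|\le C(|w_{ij}|+|a|)$. We modify the term for node $i$ in the second sum in three steps, using Equations (A5) and (A7).

1. Replacing $\phi'_{ij}$ by $s_i'\tanh U_j'$ costs at most $C\sqrt K|u_i|\sum_j|u_{ij}w'_{ij}|\le C\kappa'\sqrt K|u_i|^2$.
2. Replacing $\ell_i-u_{ij}x_j$ by $\ell_i$ costs at most $\sum_ju_{ij}^2\|U'_j\|\le\kappa'\sqrt K|u_i|^2$. The term is now $\langle s_i'h_i\ell_i\rangle$.
3. Since $1-s_i'\le|U_i'|$, replacing $s'_i$ by one costs at most $\langle U_i'^4\rangle^{1/4}\|h_i\|\langle\ell_i^4\rangle^{1/4}\le C\kappa'K^{3/2}|u_i|^2$.

Therefore,

$$u^\top J(w')u=|u|^2+\sum_i\langle h_i\ell_i\rangle+O(\kappa'K^{3/2})|u|^2. \tag{A8}$$

Now take $w'=w$. Then $h_i=\ell_i-\xi_i$, where $\xi_i:=\sum_ju_{ij}\epsilon_j$. Equations (A4) and (A5) give

$$(1-K\kappa^2)|u_i|^2\le\langle\xi_i\ell_i\rangle=\sum_ju_{ij}^2\langle s_j\rangle\le|u_i|^2.$$

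They also give $\langle\epsilon_j^2\rangle\le1$ and $\langle\epsilon_j\epsilon_k\rangle=-w_{jk}\langle s_js_k\rangle+O(w_{jk}^2)$ for $j\ne k$. Hence $\|\xi_i\|^2\le(1+\lambda+C\kappa^2)|u_i|^2$. From $\|\ell_i\|\|\xi_i\|\ge\langle\xi_i\ell_i\rangle$, we obtain

$$\langle h_i\ell_i\rangle=\|\ell_i\|^2-\langle\xi_i\ell_i\rangle\ge\Big(\frac1{1+\lambda}-1-CK\kappa^2\Big)|u_i|^2.$$

Equation (A8) now yields

$$u^\top H^{\rm S}u\ge\Big(\frac{1-\lambda}{1+\lambda}-C\kappa K^{3/2}\Big)|u|^2\ge\frac{1-\lambda}4|u|^2. \tag{A9}$$

For the competitors, Equations (5) and (A4) show that $H^{\rm M}$ is symmetric, with $u^\top H^{\rm M}u=\frac12\sum_i\langle\omega(U_i)s_i\ell_i^2\rangle$. Since $0<\omega(U_i)s_i\le1$,

$$0\prec H^{\rm M}\preceq KI. \tag{A10}$$

The positivity holds for every $w$. In particular, $\hat w^{\rm MPLE}$ is consistent. By Equation (A9), $w$ is an attracting zero for the 1-SMCI method when $\eta$ is small. This proves (a).

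If $\lambda,\lambda'\le c_1$, Equations (A7) and (A8) give $u^\top J(w')u\ge(1-Cc_1)|u|^2\ge|u|^2/2$ for small $c_1$. The empirical Jacobian converges uniformly on the compact convex set $\{\lambda'\le c_1\}$. With probability tending to one, $-\Delta$ is thus strictly monotone on this set and has at most one zero there. Since $w$ is an interior point, (c) follows.

### B.3. Lower Bound for the MPLE, RM, and MPF

Let $\tau:=\omega\tanh$. In all three cases, $\omega$ is even and $\tau'(0)=1$. The value of $\tau'''(0)$ is $-2$ for the MPLE, $-8$ for RM, and $1$ for MPF. The derivatives of $\omega$ and $\tau$ up to order four at a point $z$ are $O(e^{|z|})$.

Because $U_j$ does not depend on $x_j$, Equation (5) gives

$$2\nabla_j\psi^{\rm M}_{ij}=\operatorname{Av}_j\{x_i\omega(U_i)-\tau(U_i)\}+x_i\omega(U_j).$$

Let $S\subseteq\partial(i)\setminus\{j\}$ have size $m\in\{1,3\}$, and apply Equation (A3). The $m$th derivatives are evaluated within $8\kappa$ of $U_i$ or $U_j$. By Equations (A5) and (A6), replacing them by their values at zero causes a mean error of at most

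$$C\max_k\langle(|U_k|+\kappa)e^{|U_k|}\rangle\le C\kappa\sqrt K.$$

Since $\omega^{(m)}(0)=0$,

$$2\langle\nabla_{S\cup\{j\}}\psi_{ij}^{\rm M}\rangle=-\tau^{(m)}(0)\,w_{i,S}+O(\kappa\sqrt K)(|w_{i,S}|+|w_{j,S}|). \tag{A11}$$

Consider all such $S$ of size three, together with all $S=\{k\}$ for which $(j,k)\notin E$. In the latter case, $w_{j,S}=0$. For all these sets, $\nabla_{S\cup\{j\}}$ annihilates $\mathcal L$, so $\psi_{ij}^{\rm M}$ may be replaced by $r_{ij}^{\rm M}$ in Equation (A11). Lemma 2 gives

$$C\|r_{ij}^{\rm M}\|^2\ge\tfrac12(p_{ij}+q_{ij})-CK\kappa^2(p_{ij}+q_{ij}+q_{ji}).$$

We sum over both orientations of every link and absorb the last term, obtaining

$$\sum_e\|r_e^{\rm M}\|^2\ge c\Lambda. \tag{A12}$$

### B.4. Upper Bound for the 1-SMCI Method

Fix a link $(i,j)$. We apply Lemma 3 to the even function $\rho_{ij}^{\rm S}$, whose distance from $\mathcal L$ is $\|r^{\rm S}_{ij}\|$. Only subsets of $V':=V\setminus\{i,j\}$ contribute. Put

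$$\sigma_m:=\sum_{A\subseteq V',\,|A|=m}w_{i,A}^2,\qquad\tilde\sigma_m:=\sum_{B\subseteq V',\,|B|=m}w_{j,B}^2.$$

Then $\sigma_3=q_{ij}$, $\tilde\sigma_3=q_{ji}$, and $\sigma_{m+1}\le\kappa^2\sigma_m$, and likewise for $\tilde\sigma$. We also define

$$X_{ij}:=\sum_{k\ne l,\ (k,l)\notin E}w_{ik}^2w_{jl}^2,\qquad Y_{ij}:=w_{ij}^2\sum_{k\ne l,\ (k,l)\notin E}w_{ik}^2w_{il}^2,\qquad Z_{ij}:=w_{ij}^2\sum_{\substack{|A|=|B|=2\\A\cap B=\emptyset}}w_{i,A}^2w_{j,B}^2,$$

with all indices in $V'$. Split Equation (10) as

$$\rho_{ij}^{\rm S}=t_at_b+t\Psi(a,b),\qquad\Psi(a,b):=\frac{1-t_a^2t_b^2}{1+tt_at_b}.$$

*The first term.* The product rule $\nabla_k(fg)=\nabla_kf\operatorname{Av}_kg+\operatorname{Av}_kf\,\nabla_kg$ gives

$$\nabla_S(t_at_b)=\sum_{A\sqcup B=S}(\nabla_A\operatorname{Av}_Bt_a)(\nabla_B\operatorname{Av}_At_b).$$

Let $a_S$ and $b_S$ be the sums $a$ and $b$ with the terms indexed by $S$ deleted. By Equation (A3),

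$$\nabla_A\operatorname{Av}_Bt_a=w_{i,A}\,\mathbb E_\zeta\tanh^{(|A|)}(a_S+\zeta)$$

for a symmetric random variable $\zeta$. This is $O(|w_{i,A}|)$. When $|A|$ is even, the average is an odd Lipschitz function of $a_S$, which improves the bound to $O(|w_{i,A}a_S|)$. The same holds for the second factor. Moreover, Equation (A5) gives

$$\langle a_S^2b_S^2\rangle\le5K^2\sum_{k,l\in V'\setminus S}w_{ik}^2w_{jl}^2.$$

Thus the squared norms of the terms with $(|A|,|B|)=(m,m')$ sum to at most $C\sigma_m\tilde\sigma_{m'}$ if $m,m'$ are odd. They sum to at most $CK^2\sigma_{m+1}\tilde\sigma_{m'+1}$ if $m,m'$ are even. For $m=m'=1$ and $S\notin E$, the sum is at most $CX_{ij}$. Lemma 3 therefore bounds $\operatorname{dist}(t_at_b,\mathcal L)^2$ by

$$CK^2X_{ij}+CK^4(\sigma_3\tilde\sigma_1+\sigma_1\tilde\sigma_3)+CK^6(\sigma_5\tilde\sigma_1+\sigma_3\tilde\sigma_3+\sigma_1\tilde\sigma_5).$$

*The second term.* Since $|t|\le\tanh1$, the derivatives of $\Psi$ up to order four are bounded by an absolute constant. Equation (A3) gives

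$$|\nabla_S(t\Psi)|\le C|w_{ij}|\sum_{A\sqcup B=S}|w_{i,A}w_{j,B}|.$$

Lemma 3 therefore bounds $\operatorname{dist}(t\Psi,\mathcal L)^2$ by

$$CK^2(X_{ij}+Y_{ij}+Y_{ji})+CK^4(\sigma_4+\sigma_3\tilde\sigma_1+Z_{ij}+\sigma_1\tilde\sigma_3+\tilde\sigma_4).$$

Combining the two bounds and using $K\kappa^2\le1$, we obtain

$$\|r_{ij}^{\rm S}\|^2\le CK^4\{\kappa^2(q_{ij}+q_{ji})+X_{ij}+Y_{ij}+Y_{ji}+Z_{ij}\}. \tag{A13}$$

*Summation over the links.* We now sum over all ordered pairs $(i,j)$ that form a link.

A nonzero term of $X_{ij}$ corresponds to a path $k,i,j,l$ of distinct nodes with $(k,l)\notin E$. For the terms with $(j,k)\notin E$, summing first over $l$ gives at most $\kappa^2\sum_{i,j}p_{ij}$. For the terms with $(j,k)\in E$, summing first over $i$ gives at most $\kappa^2\sum_{j,k}p_{jk}$. Hence $\sum X_{ij}\le2\kappa^2\Lambda$.

Summing $Y_{ij}$ first over $j$ gives

$$\sum Y_{ij}\le\kappa^2\sum_i\sum_{k\in\partial(i)}w_{ik}^2p_{ik}\le\kappa^4\Lambda.$$

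For $Z_{ij}$, suppose first that $|\partial(i)|\ge4$. Every three-element subset of $\partial(i)$ then omits some neighbor of $i$, so

$$\sum_jZ_{ij}\le3\kappa^4\sum_{S\subseteq\partial(i),\,|S|=3}w_{i,S}^2\le3\kappa^4\sum_jq_{ij}.$$

If $|\partial(i)|\le3$, a nonzero term of $Z_{ij}$ must have $\partial(i)=A\cup\{j\}$. The set $B$ then contains no neighbor of $i$, and $Z_{ij}\le p_{ji}^2\le\kappa^2p_{ji}$.

These bounds and Equation (A13) give

$$\sum_e\|r_e^{\rm S}\|^2\le CK^4\kappa^2\Lambda. \tag{A14}$$

### B.5. Proof of Part (b)

Equation (A9) implies $\|(H^{\rm S})^{-1}\|_{\rm op}\le2K$. Equations (8) and (A14) therefore give $\mathcal R^{\rm S}\le CK^6\kappa^2\Lambda$. Equations (8), (A10), and (A12) give $\mathcal R^{\rm M}\ge c\Lambda/K^2$. Together they prove Equation (14). ∎

## Appendix C. Proof of Proposition 1

Number the links $1,2,3$ along the path. The variables $T_1,T_2,T_3$ are independent, and $\langle T_e\rangle=\tanh w_e$.

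(a) Let $\theta=\tanh\kappa$. For both methods, $\psi_1=T_1-\theta$, $\psi_3=T_3-\theta$, and $\psi_2=T_2\,g(T_1,T_3)$. Here $g=1-\theta^2T_1T_3$ for the 1-SMCI method, and $g=1-\theta(T_1+T_3)/2$ for the MPLE. The matrix $H$ is diagonal, and $\mathcal R=\operatorname{Var}(g)/\langle g\rangle^2$. Thus

$$\mathcal R^{\rm S}=\frac{\theta^4}{1-\theta^4},\qquad\mathcal R^{\rm MPLE}=\frac{\theta^2}{2(1-\theta^2)}.$$

Their ratio is $2\theta^2/(1+\theta^2)=1-\operatorname{sech}2\kappa$.

(b) Let $w_0$ be the common coupling and $u=(1,-1,1)^\top$. The identity $\tanh\{w_0(x_k+x_l)\}=\frac12(x_k+x_l)\tanh2w_0$ shows that the terms $x_1x_3$ and $x_2x_4$ cancel in $u^\top\psi^{\rm MPLE}$. Hence $u^\top\psi^{\rm MPLE}=u^\top(T-\langle T\rangle)$. It follows that $u^\top r^{\rm MPLE}=0$ and $u^\top H^{\rm MPLE}=\operatorname{sech}^2(w_0)\,u^\top$, so $u^\top\Gamma^{\rm MPLE}u=0$.

For the 1-SMCI method, $\psi_e=T_e-\tanh w_e$ for $e=1,3$. Thus $r_1=r_3=0$, and $H^{\rm S}$ is nonsingular with second column $(0,H_{22}^{\rm S},0)^\top$. The function $\rho_2^{\rm S}$ is a nonconstant affine function of $x_1x_4\notin\mathcal L$. Therefore $u^\top\Gamma^{\rm S}u=\|r_2\|^2/(H_{22}^{\rm S})^2>0$. ∎

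## Appendix D. Proof of Theorem 3

Let $m:=n^{-1/2}\sum_kx_k$. The model is the uniform distribution reweighted by $e^{-\beta m^2/2}$. The functions $m^{2k}e^{-\beta m^2/2}$ are bounded and continuous, so the central limit theorem gives

$$\langle m^2\rangle\to\frac1{1+\beta},\qquad\langle m^4\rangle=O(1)\qquad(n\to\infty).$$

The same holds for $\tilde m:=n^{-1/2}\sum_{k\ne i,j}x_k$, since $|\tilde m-m|\le2/\sqrt n$.

Consider $w'=-(z/n)\mathbf 1$ with $z$ in a bounded interval, where $\mathbf 1\in\mathbb R^E$ is the vector of ones. At this point, $a=b=-z\tilde m/\sqrt n$. By symmetry, the matrix $J(w')$ of Appendix B.2 equals $d_nI+o_nA$, where $A$ is the adjacency matrix of the line graph of the complete graph. The derivatives of Equation (10) give, uniformly in $z$,

$$d_n=\langle1-\rho_{ij}^{\rm S}(x,w')^2\rangle\to1,\qquad(n-2)o_n=\langle\phi'_{ij}\sqrt n\,\tilde m\rangle\to-\frac z{1+\beta}.$$

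For the second limit, we used $\phi_{ij}'=a+O(|a|^3+|a|/n^2)$.

The eigenvalues of $A$ are $2(n-2)$, with eigenvector $\mathbf 1$, together with $n-4$ and $-2$. The corresponding eigenvalues of $J(w')$ therefore converge uniformly to

$$1-\frac{2z}{1+\beta},\qquad1-\frac z{1+\beta},\qquad1. \tag{A15}$$

(a) By symmetry, $\langle\psi^{\rm S}(x,w')\rangle=g_n(z)\mathbf 1/n$ for a scalar function $g_n$. We have $g_n(\beta)=0$, and $g_n'(z)$ is the eigenvalue of $J(w')$ on $\mathbf 1$. Integrating the first limit in Equation (A15) gives

$$g_n(z)\to\frac{(z-\beta)(1-z)}{1+\beta}.$$

On the interval $[0,(3+\beta)/4]$, the three limits in Equation (A15) lie in $[(\beta-1)/(2+2\beta),1]$. For large $n$, all eigenvalues of $J(w')$ thus lie in $(0,2)$ there. Moreover, $g_n$ increases from a negative to a positive value on this interval, and its unique zero satisfies $z_n\to1$.

With $\Delta$ replaced by its mean, Equation (4) acts on the line of constant couplings as $z\mapsto z-\eta g_n(z)$. For $\eta\le1/2$, this map is increasing on the interval, so its iterates from zero increase to $z_n$. The eigenvalue bounds show that $-(z_n/n)\mathbf 1$ is attracting in all of $\mathbb R^E$.

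Fix such an $n$. The mean iteration enters the interior of the ball described in Section 2 after finitely many steps. With probability tending to one as $N\to\infty$, the empirical iteration enters it after the same number of steps. It then converges to a point that tends to $-(z_n/n)\mathbf 1$.

(b) Let $h(\beta)$ be the eigenvalue of $H^{\rm S}$ on $\mathbf 1$. Take $z=\beta$ in Equation (A15), and fix $n>4/\varepsilon^2$ so large that $H^{\rm S}$ is positive definite at $\beta=1-\varepsilon$ and $h(1+\varepsilon)<0$. Then $h$ vanishes at some $\beta_*\in(1-\varepsilon,1+\varepsilon)$.

The function $\det H^{\rm S}$ is analytic in $\beta$ and not identically zero, so $H^{\rm S}$ is nonsingular in a punctured neighborhood of $\beta_*$. Since $H^{\rm S}$ is symmetric in this model,

$$\mathbf 1^\top(F^{-1}+\Gamma^{\rm S})\mathbf 1=\frac{\langle(\mathbf 1^\top\psi^{\rm S})^2\rangle}{h(\beta)^2}.$$

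The numerator is positive at $\beta_*$, because $\psi^{\rm S}_e=1-\rho_e^{\rm S}>0$ for every $e$ at $x=(1,\dots,1)$. The right-hand side therefore diverges as $\beta\to\beta_*$.

The matrices $F$ and $H^{\rm M}$ are continuous and positive definite for all $\beta$, so $F^{-1}$ and $\mathcal R^{\rm M}$ remain bounded. Hence $\mathcal R^{\rm S}\to\infty$, while $\lambda<1+\varepsilon$ and $\kappa<\varepsilon$. ∎
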